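# OPTIMAL DIFFERENTIALLY PRIVATE RELEASE OF THE GRAPHICAL LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Huai and Xu asked how accurately the ℓ₁-penalized inverse covariance estimator, or graphical lasso, of $n$ records in the unit ball of $\mathbb R^d$ can be released under differential privacy. We determine the optimal worst-case Frobenius error, up to logarithmic factors, for both $\epsilon$- and $(\epsilon,\delta)$-differential privacy. The result covers every dimension and every penalty $0<\rho\le1$, provided $\epsilon\le1$, $\delta\le\epsilon/10$ and $n\epsilon\ge200$. For fixed $\rho$, the error tends to zero once $n\epsilon$ exceeds a sufficiently large power of $\log d$. The two privacy notions have the same rate when $d\le1/\rho$. In higher dimension they can differ by a factor $1/\rho$, and pure privacy has a regime in which the error decays only as $n^{-1/3}$. A polynomial-time multiscale output perturbation method attains both rates.

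***Index Terms***— differential privacy, sparse inverse covariance estimation, minimax rates

## 1. INTRODUCTION

The graphical lasso is a standard tool for finding conditional dependencies among many variables from few records. When the records are sensitive, its solution should be published with a privacy guarantee. Wang, Huai and Xu [14] posed this problem, which we study in its worst-case form.

**Definition 1.** A dataset $D$ consists of $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|_2\le1$. Let $S=\frac1n\sum_i x_ix_i^T$ and

$$\Theta^*_\rho=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\langle S,\Theta\rangle+\rho\|\Theta\|_1\},\tag{1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. The minimax error is $\mathcal R_{\epsilon,\delta}=\inf_{\mathcal A}\sup_D\mathbb E\|\mathcal A(D)-\Theta^*_\rho\|_F$, where $\mathcal A$ ranges over $(\epsilon,\delta)$-differentially private algorithms.

The motivating case is $n\ll d$. However, the error bounds of [14] grow at least linearly in $d/n$, so they do not show whether accurate private release is possible there.

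We determine $\mathcal R_{\epsilon,\delta}$. Throughout, $0<\rho\le1$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/10$ and $m:=n\epsilon\ge200$. (For $\rho>1$, the solution of (1) is always diagonal.) Put

$$k=\min\{d,1/\rho\},\qquad q_*=\min\{d,\ \rho^{-2},\ (\rho m)^{2/3}\}.$$

Theorems 1–4 prove that

$$\mathcal R_{\epsilon,\delta}=\tilde\Theta\left(\min\left\{\frac k\rho,\ \frac{k^2+\sqrt{\min\{d,m\}}}{\rho^2m}\right\}\right)\qquad(\delta>0),\tag{2}$$

$$\mathcal R_{\epsilon,0}=\tilde\Theta\left(\min\left\{\frac k\rho,\ \frac{k^2+kq_*+\sqrt{\min\{d,m\}}}{\rho^2m}\right\}\right).\tag{3}$$

A tilde hides powers of $\log(nd)$, and of $\log(1/\delta)$ when $\delta>0$. The lower bounds lose only absolute constants. Table 1 lists several regimes.

**Table 1:** Frobenius error, up to logarithmic factors.

| Setting | $\epsilon$-privacy | $(\epsilon,\delta)$-privacy |
|---|---|---|
| Worst-case Laplace and Gaussian bounds of [14] | $d^4/(\rho^2m)$ | $d^3/(\rho^2m)$ |
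| Optimal, $d\le1/\rho$ and $m\ge d/\rho$ | $d^2/(\rho^2m)$ | $d^2/(\rho^2m)$ |
| Optimal, $d\asymp\rho^{-2}$ and $\rho^{-5/2}\le m\le\rho^{-4}$ | $\rho^{-7/3}m^{-1/3}$ | $\rho^{-4}/m$ |
| Optimal, $d\asymp\rho^{-2}$ and $m\ge\rho^{-4}$ | $\rho^{-5}/m$ | $\rho^{-4}/m$ |
| Optimal, $\rho$ constant and $d\ge m$ | $m^{-1/2}$ | $m^{-1/2}$ |

For $\delta>0$, our algorithm also adapts to the dataset. If $m$ exceeds $k/\rho$ by a polylogarithmic factor, the term $k^2$ improves to $kb$, where $b=\max\{1,\rho\|\Theta^*_\rho\|_2\}$. The algorithm does not need to know $b$, and the improved rate is optimal for each $20\le b\le k$.

The upper bounds use a decomposition of the solution into increments along a proximal path. Increments of high sensitivity turn out to be nearly sparse, so each can be released cheaply. The lower bounds use a family of datasets for which (1) has a closed-form solution.

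## 2. RELATED WORKS

The closest work is [14]. It bounds the sensitivity of (1) by $2\beta^2/n$, where $\beta$ bounds the spectral norms of the solutions, and uses $\beta\le d/\rho$. Its Laplace and Gaussian covariance perturbation bounds are $\tilde O(d^2\beta^2/m)$ and $\tilde O(d\beta^2/m)$. We do not compare with its Wishart bounds for $\delta=0$. Additive Wishart noise is known not to be purely private, because the support of the output depends on the data. Su, Guo and Zhang [13] also study covariance perturbation and obtain bounds polynomial in $d$.

Private covariance release has since been sharpened considerably [4, 6, 17]. Inserting those Frobenius bounds into the stability estimate of [14] still leaves a polynomial dependence on $d$. Works on sparse covariance matrices [10, 15] estimate a population parameter under a sparsity assumption, whereas Definition 1 allows arbitrary data. We know of no earlier matching bounds for Definition 1.

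Several of our tools are borrowed: proximal iteration [12], output perturbation of strongly convex problems [3], hard thresholding [5], screening for the graphical lasso [11, 16], and the private Assouad and packing arguments [1, 9]. Geometrically varying regularization appears in private localization methods [2, 8]. The new step here is to release differences of proximal points and to trade their sensitivity against their sparsity.

## 3. PRELIMINARIES

**Definition 2** ([7]). Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr(\mathcal A(D)\in O)\le e^\epsilon\Pr(\mathcal A(D')\in O)+\delta$ for all neighbors $D,D'$ and events $O$. It is $\epsilon$-DP, or purely private, if $\delta=0$.

We use the standard Laplace, Gaussian and exponential mechanisms, basic composition, and group privacy [7].

It is convenient to rescale. Put

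$$T=1/\rho,\qquad A=TS,\qquad\sigma=T/m.$$

Let $\Gamma(A)$ minimize $F_A(\Theta)=-\log\det\Theta+\langle A,\Theta\rangle+\|\Theta\|_1$. Then $\Theta^*_\rho=T\,\Gamma(A)$ and $\operatorname{tr}A\le T$, and neighbors satisfy $\|A-A'\|_F\le2T/n$. All proofs work with $\Gamma$, so their errors are multiplied by $T$ at the end. A matrix $\Theta\succ0$ equals $\Gamma(A)$ exactly when

$$\Theta^{-1}-A\in\partial\|\Theta\|_1.\tag{4}$$

**Lemma 1.** Let $A\succeq0$ be $d\times d$ with $\operatorname{tr}A\le T$, and let $\Theta=\Gamma(A)$.

(a) $\|\Theta-I\|_1\le2k$ and $\Theta\succeq(T+d)^{-1}I$.

(b) If $A_{jj}\le1/T$ for all $j\notin K$, then $\Theta=\Gamma(A_{KK})\oplus\operatorname{diag}(1/(1+A_{jj}))_{j\notin K}$.

*Proof.* Taking the inner product of (4) with $\Theta$ gives $\|\Theta\|_1=d-\langle A,\Theta\rangle\le d$. Hence $\|\Theta-I\|_1\le2d$. Also,
$$\Theta_{jj}\ge1/(\Theta^{-1})_{jj}=1/(1+A_{jj})\ge1-A_{jj},$$
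so $|\Theta_{jj}-1|\le\Theta_{jj}-1+2A_{jj}$. Summing gives $\|\Theta-I\|_1\le\|\Theta\|_1-d+2T\le2T$. By (4), $\|\Theta^{-1}\|_2\le T+d$.

In (b), $|A_{ij}|\le\sqrt{A_{ii}A_{jj}}\le1$ whenever $j\notin K$, so the stated matrix satisfies (4). □

**Definition 3.** Let $\operatorname{tail}_t(f)$ be the Euclidean distance from $f$ to the set of vectors with at most $t$ nonzero entries. Put $\gamma=1$ for pure privacy and $\gamma=1/2$ otherwise, and define

$$\mathcal E_\nu(f)=\min_{t=0,1,2,\dots}\{\operatorname{tail}_t(f)+\nu t^\gamma\}.$$

Matrices are treated as vectors of their entries. Note that $\mathcal E_\nu(f\pm f')\le\mathcal E_\nu(f)+\mathcal E_\nu(f')$ and $\mathcal E_{2\nu}\le2\mathcal E_\nu$.

**Lemma 2** (Sparse release). Let $f(D)\in\mathbb R^N$ have $\ell_2$-sensitivity at most $\Delta$. Let $\epsilon_0,\xi\in(0,1)$ and $\delta_0\in[0,1)$. Put $L=\log(2N/\xi)$ if $\delta_0=0$, and $L=\log(2N/(\xi\delta_0))$ otherwise. Let $\nu=C_0L\Delta/\epsilon_0$ for a large absolute constant $C_0$. There is a polynomial-time $(\epsilon_0,\delta_0)$-DP algorithm whose output satisfies $\|\hat f-f\|_2\le4\mathcal E_\nu(f)$ with probability at least $1-\xi$.

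*Proof.* For $\delta_0>0$, apply the Gaussian mechanism and set to zero every noisy entry of magnitude at most $2\nu$. With probability $1-\xi$, all noise values have magnitude at most $\nu$. Entry $e$ then has error at most $3\min\{|f_e|,\nu\}$, which proves the claim.

For $\delta_0=0$, we use three steps. Each is $\epsilon_0/3$-DP and fails with probability at most $\xi/3$.

First, choose $t\in\{0,\dots,N\}$ by the exponential mechanism with loss $\operatorname{tail}_t(f)+\nu t$, which has sensitivity $\Delta$. The chosen loss is at most $\mathcal E_\nu(f)+\nu/2$. If $\mathcal E_\nu(f)<\nu/2$, then both the chosen and the optimal $t$ are zero. So in every case the chosen loss is at most $2\mathcal E_\nu(f)$. If $t=0$, return zero.

Second, sample a set $O$ of size $t$ with probability proportional to
$$\exp\Big(\frac{\epsilon_0}{6\sqrt t\,\Delta}\sum_{e\in O}|f_e|\Big).$$
The sum has sensitivity $\sqrt t\Delta$. The weights are products, so dynamic programming samples $O$ in polynomial time. If $|f_e|>|f_{e'}|+\sqrt t\nu$, exchanging $e$ and $e'$ shows that $\Pr(e'\in O,e\notin O)\le\exp(-C_0L/6)$. By a union bound, no such pair occurs. Match the missed members of the top $t$ entries with the members of $O$ outside the top $t$. This gives $\|f_{O^c}\|_2\le\operatorname{tail}_t(f)+t\nu$.

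Third, add Laplace noise of scale $3\sqrt t\Delta/\epsilon_0$ on $O$, and return zero elsewhere. This noise has norm at most $t\nu$. The total error is at most twice the chosen loss. □

**Lemma 3** (Assouad and packing bounds, cf. [1, 9]). Let datasets $D_\omega$, $\omega\in\{\pm1\}^q$, have solutions satisfying $\|\Gamma_\omega-\Gamma_{\omega'}\|_F\ge a\sqrt{d_H(\omega,\omega')}$, where $d_H$ is Hamming distance.

(a) If flipping one sign changes at most $1/\epsilon$ records, then every $(\epsilon,\delta)$-DP algorithm has expected error at least $a\sqrt q/16$ on some $D_\omega$.

(b) If $q\ge100$ and any two of the datasets differ in at most $(q/25+1)/\epsilon$ records, then every $\epsilon$-DP algorithm has expected error at least $a\sqrt q/10$ on some $D_\omega$.

*Proof.* (a) Decode the output to the nearest $\Gamma_{\hat\omega}$. For adjacent sign vectors, group privacy gives $P(O)\le eP'(O)+e/10$. The two probabilities of decoding that sign wrongly therefore sum to at least $1/4$. For uniform $\omega$, this gives $\mathbb E\,d_H(\hat\omega,\omega)\ge q/8$. The error is at least $a\sqrt{d_H}/2\ge a\,d_H/(2\sqrt q)$.

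(b) By the Gilbert–Varshamov bound, there are at least $e^{q/8}$ sign vectors at pairwise distance at least $q/4$. The balls of radius $a\sqrt q/5$ around their solutions are disjoint. If the claim failed, each ball would have probability at least $1/2$ under its own dataset. Group privacy would then give $1\ge\frac12e^{q/8-q/25-1}$, which is false. □

## 4. MULTISCALE OUTPUT PERTURBATION METHOD

Algorithm 1 first removes coordinates that must be isolated. It then repeatedly improves a public estimate $X$ on the remaining set $K$. Write $\mathcal C=\{\Theta\succ0:\|\Theta-I\|_1\le2k\}$ for matrices indexed by $K$.

---

**Algorithm 1** Multiscale Output Perturbation

**Input:** $D,\rho,\epsilon,\delta$. Set $J=\lceil\log_2(3k^2)\rceil$, $\eta=1/(52(J+1))$, $\Lambda_s=16\cdot2^s/\eta^2$, $r=\lceil\log_2(2kn)\rceil$, $M=2r(J+1)$ and $\nu_0=4\sigma\log(2nd^2)$.

1. Let $a_j=A_{jj}+\mathrm{Lap}(4\sigma)$ and $\hat a_j=a_j\mathbb 1[a_j>2\nu_0]$. Let $K=[d]$ if $d\le T^2$, and $K=\{j:a_j>1/(2T)\}$ otherwise.
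2. Start from the identity matrix $X$ on $K$, and repeat $r$ times:
   - For $s=0,\dots,J$, compute $P_s=\arg\min_{P\in\mathcal C}\{F_{A_{KK}}(P)+\|P-X\|_F^2/(2\Lambda_s)\}$.
   - Let $f_0=P_0$, and $f_s=P_s-P_{s-1}$ for $s\ge1$.
   - Release each $f_s$ by Lemma 2, with $\Delta=4\Lambda_sT/n$, $(\epsilon_0,\delta_0)=(\epsilon/M,\delta/M)$ and $\xi=1/(Mnd)$.
   - Replace $X$ by the symmetric part of $\sum_s\hat f_s$.
3. Project $X\oplus\operatorname{diag}(1/(1+\hat a_j))_{j\notin K}$ in Frobenius norm onto $\{\Theta\succeq(T+d)^{-1}I:\|\Theta-I\|_1\le2k\}$. **Return** $T$ times the result.

---

**Theorem 1** (Privacy guarantee). Algorithm 1 is $(\epsilon,\delta)$-DP, including when $\delta=0$. It returns a positive definite matrix. It runs in polynomial time under the usual convention that scalar random variables can be sampled exactly.

*Proof.* The diagonal of $A$ has $\ell_1$-sensitivity $2T/n$, so Step 1 is $\epsilon/2$-DP. Given $K$ and $X$, the objective defining $P_s$ is $1/\Lambda_s$-strongly convex, and the data enter it linearly. Thus $P_s$ has sensitivity at most $2\Lambda_sT/n$, and $f_s$ has sensitivity at most $3\Lambda_sT/n$. There are $M/2$ releases, so composition proves privacy.

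The convex programs can be solved deterministically to Frobenius accuracy $1/n$ in polynomial time. This adds at most $4/n\le\Lambda_sT/n$ to the sensitivity, which the choice of $\Delta$ allows. □

Solver error adds only $O(J/n)=\tilde O(\sigma)$ to the error of a round, so we omit it below. The next lemma shows that a proximal point differs from the solution mainly in few entries.

**Lemma 4.** Suppose $p=|K|\le4k^2$. Let $\Theta=\Gamma(A_{KK})$, let $b\ge\max\{1,\|\Theta\|_2\}$, and let $X$ be symmetric. Put $\alpha=\|X-\Theta\|_F$ and $\mu=\min\{3k,b+\alpha\}$. Let $P$ be the proximal point of Step 2 with parameter $\Lambda$, and put $U=P-\Theta$.

(a) For $h\ge16$, there is an integer $t$ such that $\operatorname{tail}_t(U)\le\alpha\sqrt{h/\Lambda}$ and
$$t\le\frac{64k^2}{h}\mathbb 1[h<4\mu^2]+\frac{64kp}{h}\mathbb 1[h<8\mu].$$

(b) $P$ has at most $36k^2(1+\alpha/\Lambda)^2$ nonzero entries, and $\Theta$ has at most $36k^2$.

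(c) $\operatorname{tail}_t(U)\le4k/\sqrt t$ for all $t\ge1$.

*Proof.* Write $A$ for $A_{KK}$. Since $I$ is strictly feasible, the optimality condition for $P$ is

$$P^{-1}=A+Z+\kappa Z'+(P-X)/\Lambda.\tag{5}$$

Here $Z\in\partial\|P\|_1$, $Z'\in\partial\|P-I\|_1$ and $\kappa\ge0$, with $\kappa=0$ unless $\|P-I\|_1=2k$. Lemma 1 gives $\Theta\in\mathcal C$, so $\kappa\langle Z',U\rangle\ge0$. Subtract (4) from (5) and use monotonicity of the subdifferential. This gives

$$0\le\operatorname{tr}(\Theta^{-1}UP^{-1}U)=\langle\Theta^{-1}-P^{-1},U\rangle\le\langle X-P,U\rangle/\Lambda.\tag{6}$$

The matrices $X-P$ and $U$ sum to $X-\Theta$ and have nonnegative inner product. Both therefore have Frobenius norm at most $\alpha$. In particular, $\|\Theta\|_2,\|P\|_2\le\mu$.

(a) Let $u_i=\sum_j|(\Theta-I)_{ij}|$. Then $\sum_iu_i\le2k$, and diagonal dominance gives $\Theta\preceq\operatorname{diag}(1+u_i)$. Split the indices according to whether $1+u_i\le\mu$. A positive semidefinite matrix is at most twice its block diagonal part for a two-block partition. Hence
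$$\Theta\preceq\operatorname{diag}(w_i),\qquad w_i=2\min\{1+u_i,\mu\}.$$
Define $u'$ and $w'$ from $P$ in the same way. Then (6) yields

$$\sum_{i,j}\frac{U_{ij}^2}{w_iw'_j}\le\frac{\alpha^2}{\Lambda}.$$

So the entries with $w_iw'_j\le h$ have total norm at most $\alpha\sqrt{h/\Lambda}$. We count the other pairs, using $w_i\le4\max\{1,u_i\}$ and $w_i\le2\mu$.

- No such pair has $u_i,u'_j\le1$.
- If $u_i,u'_j>1$, then $u_iu'_j>h/16$ and $h<4\mu^2$. There are at most $64k^2/h$ such pairs.
- If $u'_j\le1<u_i$, then $u_i>h/16$ and $h<8\mu$. There are at most $32kp/h$ such pairs, and the symmetric case has the same bound.

(b) The claim is trivial if $k=d$, so let $k=T$. Put $c=k+2k\alpha/\Lambda\ge1$. We have $\langle A,I-P\rangle\le T$, $\langle Z-I,I-P\rangle\le0$ and $\langle Z',I-P\rangle\le0$. Thus (5) gives

$$\operatorname{tr}(P+P^{-1}-2I)=\langle P^{-1}-I,I-P\rangle\le c.$$

The eigenvalues $y_i$ of $P^{-1}$ therefore satisfy $\sum_i(y_i-1)^2/y_i\le c$ and $y_i\le c+2\le3c$. Hence $\|P^{-1}-I\|_F\le\sqrt3\,c$, and

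$$\|P^{-1}-I-A-(P-X)/\Lambda\|_F\le3c.$$

By (5), this last matrix has magnitude $1+\kappa\ge1$ at each nonzero off-diagonal entry of $P$. So $P$ has at most $p+9c^2$ nonzero entries, which gives the stated bound. Taking $X=\Theta$ gives $P=\Theta$ and the second claim.

(c) This follows from $\|U\|_1\le4k$. □

**Theorem 2** (Error bound). On every dataset, the expected error of Algorithm 1 satisfies the upper bound in (2) if $\delta>0$, and that in (3) if $\delta=0$.

Moreover, there is $L_0=\tilde O(1)$ such that, if $\delta>0$ and $m\ge L_0k/\rho$, the expected error is

$$\tilde O\left(\frac{kb+\sqrt{\min\{d,m\}}}{\rho^2m}\right),\qquad b=\max\{1,\rho\|\Theta^*_\rho\|_2\}.\tag{7}$$

*Proof.* By Lemma 1, the projection in Step 3 does not increase the rescaled error and caps it at $4k$. Let $L_0$ be a sufficiently large polylogarithmic factor. If $k\sigma>1/L_0$, then $4k=\tilde O(k^2\sigma)$, and both worst-case bounds follow. Assume from now on that $k\sigma\le1/L_0$.

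With probability at least $1-1/(nd)$, all noise values in Step 1 have magnitude at most $\nu_0$, and all calls to Lemma 2 succeed. The complementary event contributes at most $4k/(nd)\le4\sigma$ to the expectation. We work on the good event.

*Screening.* If $d\le T^2$, then $p=d\le k^2$. Otherwise $k=T$ and $\nu_0\le1/(4T)$. Retained coordinates then have $A_{jj}>1/(4T)$, and discarded ones have $A_{jj}\le1/T$. In both cases $p\le\min\{d,4k^2\}$ and Lemma 1(b) applies. Since $|\hat a_j-A_{jj}|\le3\min\{A_{jj},\nu_0\}$ and $T=m\sigma$, the error outside $K$ is at most

$$3\sqrt{\min\{d\nu_0^2,T\nu_0\}}=\tilde O\big(\sigma\sqrt{\min\{d,m\}}\big).\tag{8}$$

*One scale.* Consider a round that starts with error $\alpha$, and put $U_s=P_s-\Theta$, where $\Theta=\Gamma(A_{KK})$. The release of $f_s$ uses $\nu=\Lambda_s\bar\sigma$, where $\bar\sigma=\tilde O(\sigma)$ does not depend on $s$. Define
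$$B=k(b+\alpha)\ \text{ if }\delta>0,\qquad B=k^2+kq_*\ \text{ if }\delta=0.$$
We claim that

$$\mathcal E_{\Lambda_s\bar\sigma}(U_s)\le\eta\alpha+\tilde O(\sigma B).\tag{9}$$

Take $h=\eta^2\Lambda_s\ge16$, so that $\Lambda_s=\tilde O(h)$. Lemma 4(a) provides $t$ with $\operatorname{tail}_t(U_s)\le\eta\alpha$. There are three cases.

- Suppose $h\ge8\mu$. Then $ht\le64k^2$. Also $h\sqrt t\le16k\mu$, because $t=0$ unless $h<4\mu^2$. This proves (9) for both privacy notions.
- Suppose $h<8\mu$ and $\delta>0$. Keep the whole support of $U_s$. By Lemma 4(b), the left side of (9) is $O(\bar\sigma k(\Lambda_s+\alpha))=\tilde O(\sigma B)$.
- Suppose $h<8\mu$ and $\delta=0$. Lemma 4(a) gives the bound $\eta\alpha+\tilde O(\sigma(k^2+kp))$. Since $h<24k$, Lemma 4(c) with $t=\lceil\sigma^{-2/3}\rceil$ also gives the bound $\tilde O(k\sigma^{1/3})$. The smaller of these proves (9), because $\min\{p,\sigma^{-2/3}\}\le4q_*$.

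*One round.* We have $f_0=\Theta+U_0$ and $f_s=U_s-U_{s-1}$. Lemma 4(b) gives $\mathcal E_{\Lambda_0\bar\sigma}(\Theta)=\tilde O(\sigma k^{2\gamma})=\tilde O(\sigma B)$. By Lemma 2, subadditivity and (9),

$$\|\hat f_s-f_s\|_F\le12\eta\alpha+\tilde O(\sigma B).$$

At the top scale $h\ge48k^2$, so Lemma 4(a) has $t=0$ and gives $\|U_J\|_F\le\eta\alpha$. Since $\sum_sf_s=\Theta+U_J$, the error after the round satisfies

$$\alpha'\le13(J+1)\eta\alpha+\tilde O(\sigma B)=\alpha/4+\tilde O(\sigma B).$$

For $\delta=0$, this reads $\alpha'\le\alpha/4+\tilde O(\sigma(k^2+kq_*))$. For $\delta>0$, the choice of $L_0$ makes the term $\tilde O(\sigma k\alpha)$ at most $\alpha/4$, so $\alpha'\le\alpha/2+\tilde O(\sigma kb)$.

The initial error is at most $2k$, and $2k\cdot2^{-r}\le\sigma$. Summing the recursion and adding (8) proves (7) and the upper bound in (3). Since $b\le3k$, it also proves the upper bound in (2). □

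**Remark 1.** The weights $w_i$, which locate the unstable entries, depend on the private data. They occur only in the analysis, so the algorithm never has to estimate them.

## 5. LOWER BOUNDS

We construct solutions first and recover the data from (4). Two facts will be used repeatedly. A positive semidefinite contribution to $A$ with trace $\theta$ and rank $r'$ can be realized by at most $n\theta/T+r'$ records, by splitting each eigencomponent equally among records. Unused records and coordinates can be set to zero, since $\Gamma(A\oplus0)=\Gamma(A)\oplus I$.

Our instances have two layers of coordinates, called hubs and children.

**Lemma 5.** Let $C\succ0$. Let $Z$ be a symmetric $\pm1$ matrix with $G=C-Z\succ0$. For each child $j$, choose a vector $\theta_j$ and a subgradient $\zeta_j\in\partial\|\theta_j\|_1$. Let $B$ have columns $\theta_j$, and let $Y$ have columns $C\theta_j+\zeta_j$. For $\Xi\succeq0$, put

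$$A=\begin{pmatrix}G&Y\\Y^T&Y^TG^{-1}Y+\Xi\end{pmatrix}\succeq0,\qquad Q=Y^TG^{-1}Y+\Xi-B^TCB,$$

and $\Psi=I+\operatorname{diag}Q$. Suppose that all $|Q_{ij}|\le1$, all $Q_{jj}\ge0$, and $C^{-1}+B\Psi^{-1}B^T$ has sign pattern $Z$. Then

$$\Gamma(A)=\begin{pmatrix}C^{-1}+B\Psi^{-1}B^T&-B\Psi^{-1}\\-\Psi^{-1}B^T&\Psi^{-1}\end{pmatrix}.\tag{10}$$

*Proof.* The right side is positive definite. Its inverse has blocks $C$, $CB$ and $B^TCB+\Psi$. Subtracting $A$ leaves the blocks $Z$, $-[\zeta_j]$ and $\Psi-Q$. The last has unit diagonal and off-diagonal entries in $[-1,1]$. Thus (4) holds. □

We want $C$ to be nearly singular while $G$ stays positive definite. This requires a sign pattern with a negative eigenvalue. Let $u=(1,-1)^T$. In $\mathbb R^6=\mathbb R^3\otimes\mathbb R^2$, let $v=\mathbf 1\otimes u/\sqrt6$, and let $z_1,z_2,z_3$ be the vectors $(e_i-e_j)\otimes u$ with $i<j$. Put

$$Z_6=(2I-\mathbf 1\mathbf 1^T)\otimes uu^T,\qquad M_6=\sum_az_az_a^T=(3I-\mathbf 1\mathbf 1^T)\otimes uu^T.$$

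Then $Z_6v=-2v$ and $Z_6z_a=4z_a$. The matrix $M_6$ has sign pattern $Z_6$, entries of magnitude at least 1, and spectral norm 6.

Take $g$ groups of six hubs. Let $Z$ equal $Z_6$ within each group and $+1$ between groups. Let $f$ be the all-ones vector in $\mathbb R^{6g}$, let $\mathcal V=\operatorname{span}\{e_i\otimes v\}\cong\mathbb R^g$, and let $\mathcal W$ be the orthogonal complement of $\mathcal V$ and $f$. On $\mathcal V$ we have $Z=-2I$, and $Zf=(6g-6)f$. On $\mathcal W$, the eigenvalues of $Z$ lie in $\{4,0,-6\}$.

Fix an integer $\lambda\ge2$, a number $V\ge100g$, and a symmetric $g\times g$ matrix $E$. Define

$$C=\lambda^{-1}I+E\ \text{ on }\mathcal V,\qquad Cf=Vf,\qquad C=20I\ \text{ on }\mathcal W.$$

There are two kinds of children.

- **Anchors** enforce the signs within groups. For each $i\le g$ and $a\le3$, take $720\lambda$ children with $\zeta=e_i\otimes z_a$ and $\theta=\zeta/20$.
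- **Leaves** are $q$ further children, with $\zeta_j=f$ and $\theta_j=f/V+\tau_j\,e_1\otimes v$.

**Lemma 6.** Suppose that $q/V^2\le\lambda/6$ and that one of the following holds.

(I) $g\ge2$, $\tau=0$, $\Xi=0$, $\max|E_{ij}|\le1/(100g\lambda)$ and $q/V^2=0.08\lambda/g$.

(II) $g=1$, $E=0$, $\max|\tau_j|\le1/V$, and $\Xi\succeq0$ is supported on the leaves with $\operatorname{tr}\Xi\le1/2$.

Then (10) holds. The dimension of $A$ is $6g+2160g\lambda+q$, and
$$\operatorname{tr}A\le156g+V+2160g\lambda+27gq/V+1.$$
In case (I), $\|\Gamma(A)\|_2\le9\lambda$.

*Proof.* Let $H=(\lambda^{-1}I+E)^{-1}$. By the Neumann series, its eigenvalues lie in $[\lambda/2,2\lambda]$, and $|H_{ij}|\le\lambda/(50g)$ for $i\ne j$. Thus $C\succ0$. The matrix $G$ has eigenvalue $V-6g+6$ on $f$, and its other eigenvalues lie in $[2,26]$.

We first check $Q$. For two anchors,
$$Q_{jj'}=\Big(\frac4{16}-\frac1{20}\Big)\langle\zeta_j,\zeta_{j'}\rangle=\frac15\langle\zeta_j,\zeta_{j'}\rangle.$$
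Since $\|\zeta_j\|_2^2=4$, anchors have $|Q_{jj'}|\le4/5$, $\Psi_{jj}=9/5$ and $A_{jj}=1$. An anchor and a leaf have $Q_{jj'}=0$ by orthogonality. For two leaves,

$$Q_{jj'}=\frac{24g}{V-6g+6}-\frac{6g}V-\frac{2\tau_j\tau_{j'}}{2\lambda+1}+\Xi_{jj'}.\tag{11}$$

The first two terms together lie in $[18g/V,20g/V]$, and the third has magnitude at most $1/V^2$. So $|Q_{jj'}|\le1$ and $Q_{jj}\ge0$. A leaf also has $A_{jj}\le27g/V+\Xi_{jj}$, which gives the trace bound.

We next check the signs. Each entry of a leaf vector $\theta_j$ lies in $[1/(2V),3/(2V)]$, so $f$ is a valid subgradient. The leaves contribute between $q/(8V^2)$ and $3q/V^2$ to every entry of the hub block of (10). The anchors contribute exactly $\lambda I_g\otimes M_6$.

Within a group, the entries of $C^{-1}$ have magnitude at most $\lambda/3+1/20$. Since $\lambda/3+1/20+3q/V^2<\lambda$, the signs there are those of $M_6$. Between groups, which occurs only in case (I), the entries of $C^{-1}$ have magnitude at most
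$$\frac{\lambda}{300g}+\frac1{120g}<\frac{\lambda}{100g}=\frac q{8V^2}.$$
So the signs there are positive, and Lemma 5 applies.

Finally, the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. In case (I), this is at most $2\lambda+6\lambda+6gq/V^2+1\le9\lambda$. □

Case (I) gives the lower bound for $(\epsilon,\delta)$-differential privacy.

**Theorem 3.** Let $b\ge20$, and suppose that $b\ge k$ or $m\ge k^2$. Every $(\epsilon,\delta)$-DP algorithm has expected error

$$\Omega\Big(\rho^{-1}\big[\min\{b,k\}\min\{1,k\sigma\}+\sqrt{\min\{d,m\}}\,\min\{1,\sigma\}\big]\Big)$$

on some dataset with $\|\Theta^*_\rho\|_2\le b/\rho$.

*Proof.* A set of $\lfloor1/\epsilon\rfloor$ records can realize any rank-one contribution to $A$ of trace at most $\sigma/2$.

For the second term, give one such set to each of $\min\{d,\lfloor m\rfloor\}$ coordinates. Let $A$ be diagonal, with $A_{jj}\in\{0,\min\{1,\sigma\}/2\}$ chosen by a sign. Then $\Gamma(A)=\operatorname{diag}(1/(1+A_{jj}))$ has norm at most 1, and Lemma 3(a) gives the bound. This also gives the first term if $k<48000$.

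For $k\ge48000$, take

$$\lambda=\lfloor\min\{b/9,\ k/24000\}\rfloor,\quad g=\lfloor k/(12000\lambda)\rfloor,\quad V=100g,\quad q=800g\lambda.$$

Then $\lambda,g\ge2$, $\lambda\asymp\min\{b,k\}$ and $g\lambda\asymp k$. Let $E$ have zero diagonal and entries $E_{ij}=a_0\omega_{ij}$ for $i<j$, where $\omega_{ij}=\pm1$ and $a_0=\min\{\sigma/4,1/(100g\lambda)\}$. Case (I) applies. The dimension and trace are at most $3000g\lambda\le k/4$, and the solution has norm at most $b$.

All columns of $Y$ are orthogonal to $\mathcal V$, so $E$ affects only the hub block of $A$. Hence

$$A_\omega=A_0+a_0\sum_{i<j}y_{ij}y_{ij}^T,\qquad y_{ij}=(e_i+\omega_{ij}e_j)\otimes v.$$

Here $A_0$ is obtained by replacing $E$ with $-(g-1)a_0I$. It is positive semidefinite, has rank at most $6g$, and does not depend on $\omega$.

Realize $A_0$ with at most $n/4+6g$ records, and each term of the sum with $\lfloor1/\epsilon\rfloor$ records. At most $n$ records are used if $m\ge10g^2$. This holds when $m\ge k^2$. It also holds when $b\ge k$, since then $g\le4$.

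By (10), two of the solutions differ by $(H-H')\otimes vv^T$ in the hub block. Moreover,

$$\|H-H'\|_F=\|H(E'-E)H'\|_F\ge\tfrac12\lambda^2a_0\sqrt{d_H(\omega,\omega')}.$$

Lemma 3(a), with $\binom g2$ signs, gives error $\Omega(\lambda^2a_0g)=\Omega(\lambda\min\{1,k\sigma\})$. □

Taking $b=\max\{20,k\}$ proves the lower bound in (2). Indeed, if $k\sigma\ge1$ the first term is $k/\rho$, and otherwise the two terms are those of (2). When $m\ge k/\rho$, we have $m\ge k^2$ and $k\sigma\le1$. So Theorem 3 also matches (7) for each $20\le b\le k$.

Case (II) gives the additional term for pure privacy.

**Theorem 4.** $\mathcal R_{\epsilon,0}=\Omega(\rho^{-1}\min\{k,\ kq_*\sigma\})$.

*Proof.* If $q_*\le10^6k$, this follows from Theorem 3. Otherwise $d>10^6k$, so $k=T$. Also $k^2\ge q_*>10^6k$, so $k>10^6$. Take

$$g=1,\quad E=0,\quad q=\lfloor q_*/10^6\rfloor,\quad V=1000q/k,\quad\lambda=\lfloor k/24000\rfloor.$$

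Then $q\ge k/2$, $500\le V\le k/1000$, and $q/V^2\le2k/10^6\le\lambda/6$. Since $q\le\sigma^{-2/3}$, we also have $q^{3/2}\sigma\le1$.

For $\omega\in\{\pm1\}^q$, let $\tau=\tau_0\omega$ with $\tau_0=\lambda\sqrt q\,\sigma/100$. Then $\tau_0\le\lambda/(100q)\le1/V$. Put

$$\kappa=2+\frac1\lambda,\qquad\ell=\frac{\tau}{\lambda\sqrt\kappa},\qquad\pi=\|\ell\|_2\le\frac{q\sigma}{100}\le\frac1{100}.$$

Set $\Xi=(1/\pi-1)\ell\ell^T$ on the leaves. Its trace is at most $\pi$, so case (II) applies. The dimension is at most $d$, and the trace of $A_\omega$ is at most $T/4$.

Since $Gv=\kappa v$, the direction $v$ and the matrix $\Xi$ together contribute the following matrix to $A_\omega$, on the hubs and leaves:

$$\begin{pmatrix}\kappa vv^T&\sqrt\kappa\,v\ell^T\\\sqrt\kappa\,\ell v^T&\ell\ell^T/\pi\end{pmatrix}=\begin{pmatrix}(1-\pi)\kappa vv^T&0\\0&0\end{pmatrix}+\pi y_\omega y_\omega^T,\qquad y_\omega=\begin{pmatrix}\sqrt\kappa\,v\\\ell/\pi\end{pmatrix}.$$

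Thus $A_\omega=A_0+\pi y_\omega y_\omega^T$, where $A_0\succeq0$ has rank at most 6 and does not depend on $\omega$. The fixed part needs at most $n/4+6$ records. The varying part has trace at most $4\pi$, so it needs $t\le4\pi n/T+1\le n/2$ records. Hence $n$ records suffice, and any two of the datasets differ in at most $t$ of them. Moreover,
$$\epsilon t\le4\pi/\sigma+1\le q/25+1.$$

By (11), the leaf values $\Psi_{jj}\le2$ do not depend on $\omega$. The hub–leaf block of (10) therefore gives
$$\|\Gamma(A_\omega)-\Gamma(A_{\omega'})\|_F\ge\tau_0\sqrt{d_H(\omega,\omega')}.$$
Lemma 3(b) yields error $\Omega(\tau_0\sqrt q)=\Omega(kq_*\sigma)$. □

Theorems 3 and 4 together prove the lower bound in (3).

**Remark 2.** Each term of the rates has its own source. The term $\sqrt{\min\{d,m\}}$ is the cost of releasing the diagonal of $S$ as a histogram. The term $k^2$ comes from a bounded number of very unstable directions. The term $kq_*$ comes from many moderately unstable edges that a few records can move at once.

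**Remark 3.** As in [14], the error is measured against $\Theta^*_\rho$ and not against a population matrix. We do not determine the logarithmic factors, the pure-privacy analogue of (7), or the optimal rate on datasets with $\rho\|\Theta^*_\rho\|_2$ below a constant. The last case matters mainly in low dimension: if $d\ge1/\rho$, some $A_{jj}\le1$, so every dataset has $\rho\|\Theta^*_\rho\|_2\ge1/2$.
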